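# THE CRITICAL RADIUS OF KOLMOGOROV NEIGHBOURHOODS FOR ADAPTIVE ESTIMATION OF SCALE

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: ATTAINABLE INFORMATION)

## ABSTRACT

Two independent samples of size $n$ come from unknown continuous distributions which differ only in scale. Let $F$ be the d.f. of the logarithm of the absolute value of an observation, and let $I_\varepsilon(F)$ be the least Fisher information within Kolmogorov distance $\varepsilon$ of $F$. We determine the radii $\varepsilon_n$ for which the scale ratio can be estimated, uniformly in $F$, with the asymptotic accuracy corresponding to $I_{\varepsilon_n}(F)$. Over all continuous $F$, the necessary and sufficient condition is $n^{1/2}\varepsilon_n\to\infty$. Over densities obeying a standardized Hölder condition of order $\alpha\le1$, with a fixed constant of at least 2, it is $n^{\min\{(1+\alpha)/2,\,2/3\}}\varepsilon_n\to\infty$. The critical radius can thus be far smaller than the error of the empirical d.f. Sufficiency follows from a finite sample bound, valid for every continuous $F$. The same results hold for a centre of symmetry.

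*AMS Subject Classifications:* Primary 62G35; Secondary 62G05, 62G20.

*Key Words and Phrases:* Minimum Fisher information, Kolmogorov neighbourhood, scale ratio, adaptive estimation, uniform efficiency, minimax variance.

## 1. Introduction and Summary

The minimax variance theory of Huber (1964, 1981) prescribes an estimate once a neighbourhood of a target d.f. $G$ has been specified. For Kolmogorov neighbourhoods, its guarantee is expressed by the least information

$$I_\varepsilon(G)=\inf\{I(P)\mid P\in\mathcal K_\varepsilon(G)\},\qquad \mathcal K_\varepsilon(G)=\{P\mid \|P-G\|\le\varepsilon\},$$

where $\|\cdot\|$ is the supremum norm. Minimizing distributions were found for location by Huber (1964), Sacks and Ylvisaker (1972) and Wiens (1986), and for scale by Wiens and Wu (1989). In this work the statistician must supply $G$ and $\varepsilon$.

Adaptive estimation dispenses with both. Stein (1956) saw that a centre of symmetry, or a shift or scale ratio between two samples, might be estimated as well without knowledge of the distribution $F$ as with it. Such estimates were constructed by Beran (1974) and Stone (1975), among others. Their guarantee is pointwise in $F$, and Klaassen (1978) showed that the convergence cannot be uniform. It is then natural to ask how much of the information in an unknown distribution can be used with $n$ observations. We put the question in Huber's terms. *If the neighbourhood is centred at the true, unknown $F$, how quickly may it shrink while its least information remains uniformly attainable?*

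Huber (1974) minimized information subject to finitely many values of the d.f., and Donoho (1988) obtained lower confidence bounds by minimizing over a confidence band. The closest finite sample result is that of Gupta, Lee and Price (2023). For symmetric $F$ with finite variance, they attain the information left after convolution with a normal kernel whose width is of order $n^{-1/13}$ standard deviations, and they ask for a corresponding two-sample theory. Compton and Valiant (2025) and Wang and Gao (2026) obtain optimal or nearly optimal rates under log-concavity assumptions.

We here find the critical radius exactly, with no logarithmic gap. One might expect it to be $n^{-1/2}$, the width of a confidence band, and over all continuous distributions this is correct. Under slight regularity it falls to $n^{-2/3}$. The estimate which achieves this uses the least informative member of a neighbourhood of the empirical d.f., although that neighbourhood is too small to contain $F$.

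Suppose that we observe $\zeta_1,\dots,\zeta_n$ and $\sigma\zeta_1',\dots,\sigma\zeta_n'$, where the $\zeta_i,\zeta_i'$ are i.i.d. with a continuous d.f. Put $X_i=\log|\zeta_i|$, $Y_i=\log|\sigma\zeta'_i|$ and $\theta=\log\sigma$. Then

$$X_i\sim F(x),\qquad Y_i\sim F(x-\theta),\tag{1.1}$$

with $F$ continuous and not necessarily symmetric. Define

$$J(\psi)=2\psi'-\psi^2,\qquad I(P)=\sup_\psi\int J(\psi)\,dP,$$

the supremum being over continuously differentiable $\psi$ of compact support. Thus $I$ is convex and vaguely lower semicontinuous. By Theorem 4.4.2 of Huber (1981), it is finite exactly when $P$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals this integral. We call $-p'/p$ the score of $P$.

If the $\zeta_i$ are positive, or symmetric about 0, then $I(F)$ is their Fisher information for scale. A radius $\varepsilon$ for $F$ corresponds to a radius $\varepsilon$, respectively $\varepsilon/2$, on the original scale. With $\chi(x)=\psi(\log|x|)$, our $J$ becomes the operator $2x\chi'-\chi^2$ of Wiens and Wu.

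**DEFINITION:** Functionals $L_n(F)\ge0$ are *attainable* on classes $\mathcal F_n$ if there are estimates $T_n$ such that, for every $z>0$,

$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n,\ \theta}\ \Pr\Big\{\sqrt{nL_n(F)/2}\;|T_n-\theta|>z\Big\}\le 2\{1-\Phi(z)\}.\tag{1.2}$$

Fix $K\ge2$. Let $\mathcal D_0$ be the class of all continuous d.f.s. For $0<\alpha\le1$, let $\mathcal D_\alpha$ consist of those having a bounded density with

$$|f(x)-f(y)|\le K\|f\|^{1+\alpha}|x-y|^\alpha\quad\text{for all }x,y.$$

This condition is invariant under affine changes of $x$.

**THEOREM 1.** *Let $0\le\alpha\le1$, $\varepsilon_n>0$, and*

$$r_n=\begin{cases}n^{-(1+\alpha)/2},&0\le\alpha\le1/3;\\ n^{-2/3},&1/3\le\alpha\le1.\end{cases}$$

*(1) $I_{\varepsilon_n}$ is attainable on $\mathcal D_\alpha$ if and only if $\varepsilon_n/r_n\to\infty$.*

*(2) Given $\ell_n\to\infty$, one sequence of equivariant estimates, depending on neither $\alpha$ nor $K$, attains $I_{\ell_nr_n}$ on each $\mathcal D_\alpha$.*

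*(3) If $\alpha<1$ and $\varepsilon_n/r_n\to0$, then no positive multiple of $I_{\varepsilon_n}$ is attainable on $\mathcal D_\alpha$.*

There is a counterpart for the full information. Write TV for total variation and IQR for interquartile range. Let $\mathcal E(B)$ consist of those $F$ with a positive density and a bounded, locally absolutely continuous score $\xi$, for which

$$I(F)\,\mathrm{IQR}^2(F)\le K,\qquad \mathrm{TV}(J(\xi))\le B\,I(F).$$

**THEOREM 2.** *$I$ is attainable on $\mathcal E(B_n)$ if and only if $B_n=o(n^{2/3})$.*

**REMARK 1:** Both theorems hold also for estimating a centre of symmetry from one sample. The classes are then restricted to their symmetric members, and $n/2$ in (1.2) is replaced by $n$.

To see the connection, let $Z_1,\dots,Z_{2n}$ be i.i.d. and symmetric about $\mu$. Then $X_i=-Z_i$ and $Y_i=Z_{n+i}$ follow (1.1) with $\theta=2\mu$, and

$$\sqrt{nL/2}\,|T_n-\theta|=\sqrt{2nL}\,|T_n/2-\mu|.$$

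It therefore suffices to construct estimates in (1.1), as we do in Sections 2 and 3, and to prove impossibility in the symmetric problem, as we do in Section 4.

**REMARK 2:** Take $\ell_n=\log n$ in Theorem 1(2), and let $\varepsilon_n=n^{-1/2}\log n$. Since $I_{\varepsilon_n}(F)\to I(F)$, the estimates attain the information bound at each fixed $F$ with $I(F)<\infty$.

They also attain Huber's bound in all Kolmogorov neighbourhoods at once. If $G$ is continuous, then $I_\varepsilon(G)$ is finite and convex in $\varepsilon>0$, hence continuous. For $F\in\mathcal K_\varepsilon(G)$,

$$I_{\varepsilon_n}(F)\ge I_{\varepsilon+\varepsilon_n}(G)\to I_\varepsilon(G).$$

In the two-sample problem, the minimum informations computed by Wiens and Wu are thus attained uniformly over the continuous members of their neighbourhoods, without knowledge of $G$ or $\varepsilon$.

## 2. General Theory

We first describe the least informative distribution for an empirical target. Property S1) below is the spline structure of Huber (1974). Property S2) is the discrete form of the sign conditions in Theorem 3 of Wiens and Wu (1989).

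**LEMMA 3.** *Let $G$ place mass $1/m$ at each of $x_1<\dots<x_m$, and let $1/m\le\varepsilon<1/2$. Then $I$ has a unique minimizer $P$ in $\mathcal K_\varepsilon(G)$, and $0<I(P)<\infty$. Its density $p$ is positive, and its score $\psi$ is bounded and Lipschitz. With $J=J(\psi)$ and $V=\mathrm{TV}(J)$:*

*S1) $J$ is constant on each of the $m+1$ open cells into which the $x_i$ divide the line.*

*S2) If $J$ jumps upwards at $x_i$, then $P(x_i)=G(x_i-)+\varepsilon$. If it jumps downwards, then $P(x_i)=G(x_i)-\varepsilon$.*

*S3) $\|\psi\|^2\le V$ and $\mathrm{TV}(\psi^2)\le4V$.*

**PROOF:** For continuous $P$ the constraints are

$$i/m-\varepsilon\le P(x_i)\le(i-1)/m+\varepsilon,\qquad i=1,\dots,m.$$

They are satisfied by some $P_1$ with $P_1(x_i)=(i-\frac12)/m$, a smooth positive density $p_1$, and finite information. Allow mass at $\pm\infty$ for the moment. A minimizer $P$ then exists, by Helly's theorem and lower semicontinuity. Its density is not identically zero, since $P(x_m)-P(x_1)\ge1-2\varepsilon$.

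Let $\psi_1$ be the score of $P_1$, and let $P_t=(1-t)P+tP_1$ have density $p_t$. Then

$$(1-t)I(P)+tI(P_1)-I(P_t)=t(1-t)\int_{\{p>0\}}(\psi-\psi_1)^2\,\frac{pp_1}{p_t}\,dx.\tag{2.1}$$

The left side is at most $tI(P_1)$. Fatou's lemma gives $\int_{\{p>0\}}(\psi-\psi_1)^2p_1\le I(P_1)$. Hence $\log p$ cannot tend to $-\infty$ at a finite endpoint of a component of $\{p>0\}$, and $p>0$ everywhere.

For smooth $\varphi$ of compact support, the derivative at $t=0$ of the information of $p+t\varphi$ is $-\int(2\psi\varphi'+\psi^2\varphi)$. It vanishes whenever $\varphi$ integrates to zero over every cell. The generalized function $2\psi'-\psi^2$ is therefore a linear combination of the indicators of the cells. This proves S1), and shows that $\psi$ is locally absolutely continuous.

If the upper constraint at $x_i$ is slack, some mass may be moved from the cell on its right to the cell on its left. This cannot lower $I$, so $J$ does not jump upwards at $x_i$. The other half of S2) is similar.

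The function $u=\sqrt p$ satisfies $u''=-Ju/4$. On an unbounded cell it is positive and square integrable, and so is a decaying exponential. There $\psi$ is constant and $J=-\psi^2<0$. Moving mass from $\pm\infty$ into the adjacent cell would lower $I$ without changing any $P(x_i)$. Thus $P$ is proper, $I(P)>0$, and $\psi$ is bounded and Lipschitz. By (2.1), any two minimizers have the same score, and so coincide.

Since $\int J\,dP=I(P)>0$, the function $J$ takes both signs, and $|J|\le V$. Arbitrarily near a point maximizing $\psi^2$ there are points with $\psi'\le0$, and at these $\psi^2\le-J\le V$. Hence $\|\psi\|^2\le V$.

On each cell $\psi$ solves an autonomous differential equation, and so is monotone. For all but finitely many $c>0$, the set $\{|\psi|=c\}$ is finite and avoids the $x_i$, and on it $J+c^2=2\psi'\ne0$. At the two ends of a bounded component of $\{|\psi|>c\}$, the signs of $\psi'$ are opposite. So $J$ crosses the level $-c^2$ within that component. There are at most two unbounded components. The number of crossings of $c^2$ by $\psi^2$ is therefore at most 2 plus twice the number of crossings of $-c^2$ by $J$. Integration over $c^2\in(0,V)$ gives $\mathrm{TV}(\psi^2)\le4V$. $\square$

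The conditions S2) concern only the order of two d.f.s at the contact points. They are therefore preserved by increasing transformations of the probability scale, which suggests the following notion of proximity.

**DEFINITION:** For $\delta\ge0$, let $\mathcal H_\delta$ be the class of functions $H$ on $[0,1]$ with $H(0)=0$, $H(1)=1$, $H'$ absolutely continuous and $\int_0^1H''^2\le\delta^2$. Let $d_\varepsilon(F,G)$ be the least $\delta$ for which

$$\|G-H\circ F\|\le\delta\varepsilon\quad\text{for some }H\in\mathcal H_\delta.$$

The class $\mathcal H_\delta$ is convex and uniformly compact, and its members satisfy

$$|H'-1|\le\delta,\qquad |H'(u)-H'(v)|\le\delta|u-v|^{1/2}.\tag{2.2}$$

From now on write $F_t(x)=F(x+t)$, and put

$$e_F(t)=\sup_{0\le\lambda\le1}\|F_{\lambda t}-(1-\lambda)F-\lambda F_t\|.$$

This is the greatest distance of $F$ from its chords over intervals of length $|t|$.

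**LEMMA 4.** *Let $F,G,R$ be d.f.s, with $d_\varepsilon(F,G)\le\delta\le1/10$.*

*(i) If $d_\varepsilon(F,R)\le\delta$, then $d_\varepsilon(G,R)\le3\delta$. In particular $d_\varepsilon(G,F)\le3\delta$.*

*(ii) If $\|F_t-F\|\le\varepsilon^{2/3}$, then $e_G(t)\le2e_F(t)+3\delta\varepsilon$.*

**PROOF:** (i) Let $H_1,H_2\in\mathcal H_\delta$ correspond to $G,R$, and put $H=H_2\circ H_1^{-1}$. Then

$$\int H''^2=\int\frac{(H_2''H_1'-H_2'H_1'')^2}{H_1'^5}\le\frac{4\delta^2(1+\delta)^2}{(1-\delta)^5}\le9\delta^2,$$

and $\|R-H\circ G\|\le\delta\varepsilon+\|H'\|\delta\varepsilon\le3\delta\varepsilon$.

(ii) By (2.2), $H_1$ has Lipschitz constant at most 2, and is within $\delta\varepsilon$ of its chord on any interval of length at most $\varepsilon^{2/3}$. Thus $e_{H_1\circ F}(t)\le2e_F(t)+\delta\varepsilon$. Replacing $H_1\circ F$ by $G$ adds at most $2\delta\varepsilon$. $\square$

We can now show that Huber's variance inequality extends, with little loss, to distributions which may lie far outside $\mathcal K_\varepsilon(G)$.

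**THEOREM 5.** *In the notation of Lemma 3, put $v^2=\int\psi^2dG+\varepsilon V$. Let $R$ be a d.f. with no atoms at the $x_i$, and with $d_\varepsilon(G,R)\le\delta\le1/10$. Then:*

*(i) $\int\psi'dR\ge(1-6\delta)\,v\sqrt{I(P)}$;*

*(ii) $\int\psi^2dR\le(1+\delta)v^2$;*

*(iii) $I_{2\varepsilon}(R)\le(1+2\delta)^2I(P)$.*

**PROOF:** Choose $H\in\mathcal H_\delta$ with $\|R-H\circ G\|\le\delta\varepsilon$. Put $Q=H\circ P$ and $I=I(P)$. If $J$ jumps upwards at $x_i$, then S2) and (2.2) give

$$R(x_i)\le H(G(x_i-))+\delta\varepsilon\le Q(x_i)-(1-2\delta)\varepsilon.$$

At a downward jump, likewise, $R(x_i)\ge Q(x_i)+(1-2\delta)\varepsilon$. Hence

$$\int J\,d(R-Q)=\sum_i\{J(x_i+)-J(x_i-)\}\{Q(x_i)-R(x_i)\}\ge(1-2\delta)\varepsilon V.\tag{2.3}$$

Note that $2\|p\|\le\int|p'|\le\sqrt I$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int J\,dQ=\int\psi^2H'(P)p\,dx-2\int\psi H''(P)p^2dx\ge(1-\delta)I-2\|p\|\delta\sqrt I\ge(1-2\delta)I.\tag{2.4}$$

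By S3), $|\int\psi^2d(R-H\circ G)|\le4\delta\varepsilon V$. The atoms of $H\circ G$ lie between $(1-\delta)/m$ and $(1+\delta)/m$, so that

$$\Big|\int\psi^2dR-\int\psi^2dG\Big|\le\delta\int\psi^2dG+4\delta\varepsilon V.\tag{2.5}$$

This implies (ii). Since $2\psi'=J+\psi^2$, (2.3)–(2.5) yield

$$2\int\psi'dR\ge(1-6\delta)(I+v^2)\ge2(1-6\delta)v\sqrt I,$$

which is (i). Finally, $\|Q-R\|\le2\varepsilon$, and differentiation of the density $H'(P)p$ gives

$$\sqrt{I(Q)}\le\sqrt{(1+\delta)I}+\delta\|p\|(1-\delta)^{-1/2}\le(1+2\delta)\sqrt I.\qquad\square$$

The exponent $2/3$ enters through the next lemma. A related problem, with a Wiener path and the first derivative, is studied by Lifshits and Setterqvist (2015).

**LEMMA 6.** *There are absolute constants $C_0,c_0>0$ such that, if $G$ is the empirical d.f. of $m$ independent observations from $F$, and $0<\delta,\varepsilon\le1$, then*

$$\Pr\{d_\varepsilon(F,G)>\delta\}\le C_0\exp(-c_0m\delta^2\varepsilon^{3/2}).$$

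**PROOF:** We may write $G=U\circ F$, with $U$ a uniform empirical d.f. Put

$$\Delta(u)=U(u)-u,\qquad \gamma=\delta\varepsilon/45,\qquad h=1/\lceil2/\sqrt\varepsilon\,\rceil,\qquad y=m\gamma^2/(64h).$$

Then $\sqrt\varepsilon/3\le h\le\sqrt\varepsilon/2$ and $h^2\ge\gamma$. It suffices to bound the probability by an absolute multiple of $e^{-y}$, and we may assume that $y\ge1$.

The increments of $\Delta$ over an interval of length $l\le1/2$ are distributed as those over $[0,l]$, and $\Delta(u)/(1-u)$ is a martingale. Doob's inequality and Bernstein's bound for the binomial moment generating function show that

$$\Pr\{\text{the oscillation of }\Delta\text{ on the interval exceeds }\gamma\}\le2\exp\Big\{-\frac{m\gamma^2}{32(l+\gamma)}\Big\}.\tag{2.6}$$

Divide $[0,1]$ into blocks of length $h$. Let $j_i$ be the least $j\ge0$, possibly infinite, such that $\Delta$ oscillates by at most $\gamma$ on each of the $2^j$ equal closed subintervals of block $i$. Let $j^*$ be the largest integer with $h2^{-j^*}\ge\gamma$. By (2.6),

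$$\Pr\{j_i>j\}\le2^{j+1}\exp(-2^jy),\qquad0\le j\le j^*.$$

The number of blocks is $1/h\le h/\gamma<2^{j^*+1}$. Therefore

$$\Pr\{\max_i j_i>j^*\}\le4^{j^*+1}\exp(-2^{j^*}y).$$

By Markov's inequality,

$$\Pr\Big\{h\sum_i16^{j_i}1_{\{1\le j_i\le j^*\}}>1\Big\}\le\sum_{j\ge0}32^{j+1}\exp(-2^jy).$$

Both bounds are at most an absolute multiple of $e^{-y}$. Outside these two events, $\sum_i16^{j_i}\le2/h$.

Divide block $i$ into its $2^{j_i}$ subintervals. On each subinterval $[a,a+l]$ define

$$D(a+tl)=\Delta(a)+\{\Delta(a+l)-\Delta(a)\}(3t^2-2t^3),\qquad0\le t\le1.$$

Then $D'$ is absolutely continuous, $D(0)=D(1)=0$ and $\|D-\Delta\|\le\gamma$. A subinterval contributes at most $12\gamma^2/l^3$ to $\int D''^2$. Hence

$$\int_0^1D''^2\le12\gamma^2h^{-3}\sum_i16^{j_i}\le24\gamma^2h^{-4}\le\delta^2.$$

The function $H(u)=u+D(u)$ shows that $d_\varepsilon(F,G)\le\delta$. $\square$

## 3. Construction of the Estimates

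Define the *roughness* of a d.f. by

$$\rho_F(\beta)=\sup\{e_F(t)\mid\|F_t-F\|\le\beta\}.$$

Always $\rho_F(\beta)\le\beta$, since $F_{\lambda t}$ and $(1-\lambda)F+\lambda F_t$ both lie between $F$ and $F_t$.

**THEOREM 7.** *For each $\eta\in(0,1)$ there is a constant $C=C(\eta)$ with the following property. For every $n$ and $\beta\in(0,1]$ there is an equivariant estimate $T$ such that, in (1.1), for every continuous $F$ and every $\theta$,*

$$\Pr\Big\{\sqrt{nI_\varepsilon(F)/2}\;|T-\theta|>(1+\eta)z\Big\}\le2\{1-\Phi(z)\},\qquad\eta\le z\le\beta\sqrt n/C,\tag{3.1}$$

*where $\varepsilon=C\{\beta^{4/3}+\rho_F(\beta)\}$.*

The estimate uses sample splitting, as in Bickel (1982). Put

$$\delta=\eta/1000,\qquad\varepsilon_0=\beta^{4/3},\qquad m=\lceil\delta n\rceil,\qquad k=n-m.$$

We may assume that $\beta\sqrt n\ge C\eta$, since (3.1) is otherwise vacuous. For large $C$ this gives $m\le2\delta n$ and $m\varepsilon_0\ge1$. Let $G$ be the empirical d.f. of $X_{k+1},\dots,X_n$, and $R$ that of $Y_1,\dots,Y_k$.

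E1) Put $\hat\varepsilon=\varepsilon_0+\rho_G(\beta/2)/\delta$.

E2) Let $P$ minimize information in $\mathcal K_{\hat\varepsilon}(G)$, and let $\psi$ be its score.

E3) Call $t$ *acceptable* if $\|R_t-G\|\le\beta/4$ and $d_{\varepsilon_0}(G,R_t)\le3\delta$. Let $\mathcal T$ be the closed convex hull of the acceptable $t$.

E4) Let $T$ be the smallest minimizer over $\mathcal T$ of $|\Lambda(t)|$, where

$$\Lambda(t)=k^{-1}\sum_{j=1}^k\{\psi(Y_j-t)-\psi(X_j)\}.$$

The set $\mathcal T$ is compact. The conditions in E3) depend only on the ordering of the $X_i$ and the $Y_j-t$, so only finitely many cases need be checked. If $\hat\varepsilon\ge1/2$, or $\mathcal T$ is empty, or the $X_i$ have ties, put $T=Y_1-X_1$.

**PROOF OF THEOREM 7:** If $\varepsilon\ge1/2$, then $\mathcal K_\varepsilon(F)$ contains every normal d.f. centred at a median of $F$, and $I_\varepsilon(F)=0$. Suppose then that $\varepsilon<1/2$. Define the events

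$$E_1=\{\|G-F\|\le\beta/8,\ d_{\varepsilon_0}(F,G)\le\delta\},\qquad E_2=\{\|R_\theta-F\|\le\beta/8,\ d_{\varepsilon_0}(F,R_\theta)\le\delta\}.$$

Lemma 6 and the inequality $\Pr\{\|G-F\|>x\}\le2e^{-2mx^2}$ (Massart, 1990) give absolute constants $C',c'>0$ with

$$1-\Pr(E_1\cap E_2)\le C'\exp(-c'\delta^3n\beta^2)\le C'\exp(-c'\delta^3C^2z^2).\tag{3.2}$$

*The information.* On $E_1$, the inequality $\|G_t-G\|\le\beta/2$ implies that $\|F_t-F\|\le\beta\le\varepsilon_0^{2/3}$. By Lemma 4(ii), if $C\ge4/\delta$,

$$\hat\varepsilon\le4\varepsilon_0+2\rho_F(\beta)/\delta\le\varepsilon/2.$$

By Lemma 4(i), $d_{\hat\varepsilon}(G,F)\le3\delta$. Let $v$ be as in Theorem 5, with radius $\hat\varepsilon$. That theorem and S3) give, on $E_1$,

$$I_\varepsilon(F)\le(1+6\delta)^2I(P),\qquad\int\psi^2dF\le(1+3\delta)v^2,\qquad\|\psi\|^2\le v^2/\varepsilon_0.\tag{3.3}$$

*The estimating function.* On $E_1\cap E_2$, the true $\theta$ is acceptable, by Lemma 4(i). Let $\theta+s$ be another acceptable value. Then

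$$\|G_s-G\|\le\|G_s-R_{\theta+s}\|+\|R_{\theta+s}-G\|\le\beta/2.$$

Lemma 4(ii), applied to $G$ and $R_\theta$, gives

$$e_{R_\theta}(s)\le2\rho_G(\beta/2)+9\delta\varepsilon_0\le9\delta\hat\varepsilon.$$

For $0\le\lambda\le1$, the d.f. $R_{\theta+\lambda s}$ is thus within $9\delta\hat\varepsilon$ of $(1-\lambda)R_\theta+\lambda R_{\theta+s}$. By convexity of $\mathcal H_{3\delta}$, the latter is within $3\delta\hat\varepsilon$ of $H\circ G$ for some $H\in\mathcal H_{3\delta}$. It follows that $d_{\hat\varepsilon}(G,R_t)\le12\delta$ throughout the interior of $\mathcal T$.

The function $\Lambda$ is Lipschitz. By Theorem 5(i), for all but finitely many $t\in\mathcal T$,

$$-\Lambda'(t)=\int\psi'dR_t\ge(1-72\delta)v\sqrt{I(P)}.$$

So $\Lambda$ is strictly decreasing on $\mathcal T$, even though $\psi$ need not be monotone. Consequently $\Lambda(T)$ lies between 0 and $\Lambda(\theta)$, and

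$$|T-\theta|\le\frac{|\Lambda(\theta)|}{(1-72\delta)v\sqrt{I(P)}}.\tag{3.4}$$

*The tail probability.* Put $S=\sqrt k\,\Lambda(\theta)/\{v\sqrt{2(1+3\delta)}\}$. By (3.3), (3.4) and the choice of $\delta$,

$$\sqrt{nI_\varepsilon(F)/2}\;|T-\theta|\le(1+\eta/4)|S|\quad\text{on }E_1\cap E_2.$$

The probability in (3.1) is therefore at most the bound (3.2) plus $\Pr\{|S|>(1+\eta/2)z,\ E_1\}$.

Condition on $G$, with $E_1$ holding. By (3.3), $S$ is a sum of independent centred variables, with total variance at most 1, each bounded in absolute value by

$$\sqrt{2/(k\varepsilon_0)}\le2/(\beta\sqrt n)\le2/(Cz).$$

For $C\ge2/\eta$, Bernstein's inequality gives

$$\Pr\{|S|>(1+\eta/2)z\mid G\}\le2\exp\{-(1+\eta/2)z^2/2\}.$$

For large $C$, (3.2) is at most $C'e^{-z^2}$. These bounds prove (3.1) for $z\ge z_0$, where $z_0$ depends only on $\eta$.

For $\eta\le z\le z_0$, both (3.2) and the bound on the summands tend uniformly to zero as $C\to\infty$. By Lindeberg's theorem, applied along subsequences on which the variance converges, the conditional probability is at most $2\{1-\Phi((1+\eta/2)z)\}+o(1)$, uniformly. Since $\Phi((1+\eta/2)z)-\Phi(z)$ is bounded away from zero on $[\eta,z_0]$, (3.1) holds there too when $C$ is large. $\square$

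**PROOF OF SUFFICIENCY IN THEOREM 1, AND OF PART (2):** Let $F\in\mathcal D_\alpha$ with $\alpha>0$, and put $y=|t|\,\|f\|$. Integration from a mode of $f$, and the mean value theorem, give respectively

$$\|F_t-F\|\ge y(1-Ky^\alpha),\qquad e_F(t)\le Ky^{1+\alpha}.$$

Now $\|F_t-F\|$ is nondecreasing in $|t|$. If $2\beta<(2K)^{-1/\alpha}$, then $\|F_t-F\|\le\beta$ forces $y\le2\beta$, and hence

$$\rho_F(\beta)\le4K\beta^{1+\alpha}.$$

This bound holds on $\mathcal D_0$ as well.

Since $I_\varepsilon$ is nonincreasing in $\varepsilon$, we may assume that $\ell_n\le\log n$. Apply Theorem 7 with $\beta_n=\ell_n^{1/4}n^{-1/2}$, and with $\eta_n\to0$ so slowly that eventually $C(\eta_n)\le\ell_n^{1/8}$. Every fixed $z>0$ eventually lies in the interior of the range in (3.1). The radius there is $O(\ell_n^{5/8}r_n)$ uniformly on $\mathcal D_\alpha$, and so is eventually below $\ell_nr_n$. This proves (2). Sufficiency in (1) is the case $\ell_n=\varepsilon_n/r_n$. $\square$

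**PROOF OF SUFFICIENCY IN THEOREM 2:** For $F\in\mathcal E(B)$ we have $\|f\|\ge1/(2\,\mathrm{IQR}(F))$, so that $I(F)\le4K\|f\|^2$. By the Cauchy–Schwarz inequality,

$$|f(x)-f(y)|\le\{I(F)\,\|f\|\,|x-y|\}^{1/2}.$$

Thus $F\in\mathcal D_{1/2}$, with constant $2\sqrt K$.

If $P$ has finite information and score $\psi$, then $\int J(\xi)dP=I(P)-\int(\xi-\psi)^2dP$. Integrating $\int J(\xi)\,d(P-F)$ by parts, we obtain

$$I_\varepsilon(F)\ge I(F)-\varepsilon\,\mathrm{TV}(J(\xi)).\tag{3.5}$$

Now choose $\varepsilon_n$ with $n^{2/3}\varepsilon_n\to\infty$ and $\varepsilon_nB_n\to0$, and apply Theorem 1. $\square$

## 4. Some Classes of Unfavourable Distributions

By Remark 1 we may now suppose that $Z_1,\dots,Z_N$ have density $f(x-\mu)$, with $f$ even. Attainability refers to this problem, and all limits may be taken along a subsequence. There are two obstructions. Oscillations of $f$ may be too faint to be learned, or they may be periodic and so leave the shift ambiguous.

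Both constructions start from the logistic density $g(x)=e^{-x}/(1+e^{-x})^2$. It has score $\xi(x)=\tanh(x/2)$, information $1/3$ and interquartile range $2\log3$. Since $\|g'\|<1.54\,g(0)^2$,

$$|g(x)-g(y)|\le1.54\,g(0)^{1+\alpha}|x-y|^\alpha,\qquad0<\alpha\le1.\tag{4.1}$$

**Faint oscillations.** Random perturbations were used against information bounds by Ritov and Bickel (1990). Bayesian bounds on the cost of an unknown shape in shift estimation appear in Dalalyan, Golubev and Tsybakov (2006).

Fix a smooth $w\not\equiv0$, with compact support in $(0,1)$ and $\int w=0$. Fix $A,b>0$, and let $h\sim bN^{-1/3}$ with $1/h$ an integer. For each vector of signs $\omega=(\omega_j)_{0\le j<1/h}$, let $F^\omega$ have density

$$f^\omega(x)=g(x)+Ah\sum_j\omega_j\,w(|x|/h-j),$$

and score $\xi^\omega$. For large $N$ this is a smooth, positive, even density, with $\|f^\omega\|\ge g(0)$. The perturbation has Hölder constant $O(Ah^{1-\alpha})$. By (4.1), $F^\omega\in\mathcal D_\alpha$ for large $N$, provided that $\alpha<1$ or $A$ is sufficiently small.

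**LEMMA 8.** *There are constants $\kappa,C_1,C_2>0$, depending only on $w$, such that:*

*(i) Uniformly in $\omega$, $I(F^\omega)=\frac13+\kappa A^2+o(1)$ and $\mathrm{TV}(J(\xi^\omega))\le\{C_1A+o(1)\}h^{-2}$.*

*(ii) If a constant $L>0$ is attainable on the classes $\{F^\omega\}$, then $L\le\frac13+C_2A^4b^3$.*

**PROOF:** For $x>0$ put $u_j(x)=w'(x/h-j)/g(x)$, and let $\kappa_j=2\int_0^\infty u_j^2g$. Then $\sum\kappa_j\to\kappa=2\int_0^1w'^2\int_0^1g^{-1}$. Uniformly in $x>0$ and $\omega$,

$$f^\omega=g\{1+O(h)\},\qquad\xi^\omega=\xi-A\sum_j\omega_ju_j+O(h).\tag{4.2}$$

The $u_j$ have disjoint supports, and $\int\xi u_jg=O(h^2)$. Hence, whenever all $|a_j|\le1$,

$$2\int_0^\infty\Big(\xi-A\sum_ja_ju_j\Big)^2g\,dx=\tfrac13+A^2\sum_ja_j^2\kappa_j+O(h).\tag{4.3}$$

This gives the first assertion of (i). For the second, write $f=f^\omega$, so that $J(\xi^\omega)=-2f''/f+(f'/f)^2$. On $[-1,1]$ its derivative is $-2f'''/f+O(h^{-1})$, and $|f'''|\le A\|w'''\|h^{-2}+O(1)$. Elsewhere it equals $1-2\xi^2$, which has bounded variation.

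For (ii), let the $\omega_j$ be independent and uniform on $\{-1,1\}$. The resulting mixture of the laws of $Z=(Z_1,\dots,Z_N)$ is a smooth location family. We compute its Fisher information $\mathcal I_N$ at $\mu=0$. There its score is

$$\sum_i\operatorname{sgn}(Z_i)\,E\{\xi^\omega(|Z_i|)\mid Z\}.$$

The signs of the $Z_i$ are independent of each other, of $\omega$ and of the $|Z_i|$. Thus

$$\mathcal I_N=N\,E\big[E\{\xi^\omega(|Z_1|)\mid Z\}^2\big].\tag{4.4}$$

The likelihood factors over $j$, and so

$$E(\omega_j\mid Z)=\tanh\sum_{i=1}^N\tau_j(Z_i),\qquad\tau_j(x)=\operatorname{artanh}\{Ah\,w(|x|/h-j)/g(x)\}.$$

Let $a_j$ be the same expression with the term $i=1$ omitted. It differs from $E(\omega_j\mid Z)$ by $O(h)$. Given $\omega,Z_2,\dots,Z_N$, the density of $Z_1$ is $g\{1+O(h)\}$. So (4.2)–(4.4) give

$$\mathcal I_N/N=\tfrac13+A^2\sum_j\kappa_j\,Ea_j^2+O(h).$$

Since $\int w=0$, for large $N$ both $|E\{\tau_j(Z_i)\mid\omega\}|$ and $E\{\tau_j^2(Z_i)\mid\omega\}$ are at most $y=C_3A^2h^3$, where $C_3$ depends only on $w$. Hence $Ea_j^2\le\min\{1,Ny+N^2y^2\}\le2Ny$, and

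$$\limsup\mathcal I_N/N\le\tfrac13+C_2A^4b^3.\tag{4.5}$$

Give $\mu$ the prior density proportional to $\cos^2\{\pi\sqrt N\mu/(2M)\}$ on $|\mu|\le M/\sqrt N$. Its information is $N\pi^2/M^2$. By the van Trees inequality (Gill and Levit, 1995), every estimate has Bayes mean squared error at least $(\mathcal I_N+N\pi^2/M^2)^{-1}$.

Suppose that $\hat\mu$ attains $L$, and project it on the support of the prior. This does not increase its error, and makes $\sqrt N|\hat\mu-\mu|\le2M$. Integration of the tail bound over this bounded range gives $\limsup NE(\hat\mu-\mu)^2\le1/L$. Now use (4.5), and let $M\to\infty$. $\square$

**Periodic oscillations.** This obstruction is present even when $f$ is known. The construction is a form of the sawtooth example of Gupta, Lee, Price and Valiant (2022).

**LEMMA 9.** *Let $0\le\alpha<1$, $c>0$ and $\varepsilon\le cN^{-(1+\alpha)/2}$. Then no positive multiple of $I_\varepsilon$ is attainable on the symmetric members of $\mathcal D_\alpha$.*

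**PROOF:** Put $h=bN^{-1/2}$, $a=h^\alpha/20$ and

$$f(x)=g(x)\{1+a\cos(x/h)\}/\nu,$$

where $\nu$ is the normalizing constant. The characteristic function of $g$ is positive, so $1\le\nu\le1+a$ and $\|f\|\ge g(0)$. For $\alpha>0$ and $h\le1$, the function $ag(x)\cos(x/h)$ has Hölder constant at most $g(0)/10$. By (4.1), $F\in\mathcal D_\alpha$ for large $N$.

Let $\psi(x)=\varphi(x)\sin(x/h)$, where $\varphi\not\equiv0$ is fixed, smooth and of compact support, with $0\le\varphi\le1$. There are $c_4,C_4>0$, not depending on $b$, such that for large $N$ and all $P\in\mathcal K_\varepsilon(F)$,

$$\sqrt{I(P)}\ge\int\psi'dP\ge-\int\psi f'\,dx-\varepsilon\int|\psi''|\,dx\ge c_4\frac ah-C_4\frac{\varepsilon}{h^2}.$$

We have $\varepsilon/(ah)\le20c/b^{1+\alpha}$ and $a/h\to\infty$. For a sufficiently large fixed $b$, it follows that $I_\varepsilon(F)\to\infty$.

Compare $\mu=0$ with $\mu=2\pi h$. The periodic factor cancels from the likelihood ratio, and $\xi'\le1/2$, so

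$$\log\{f(x)/f(x-2\pi h)\}\le-2\pi h\,\xi(x)+\pi^2h^2.$$

Since $\xi$ is odd, the Kullback–Leibler divergence between the two laws of the sample is at most $\pi^2b^2$. The error probabilities of any test between them sum to at least $\frac12e^{-\pi^2b^2}$ (Tsybakov, 2009, Lemma 2.6). At one of the two values of $\mu$, therefore, any estimate satisfies

$$\Pr\{\sqrt N\,|\hat\mu-\mu|\ge\pi b\}\ge\tfrac14e^{-\pi^2b^2}.$$

Thus $\sqrt{NI_\varepsilon(F)}\,|\hat\mu-\mu|$ is not even uniformly bounded in probability. $\square$

**PROOF OF NECESSITY IN THEOREM 1, AND OF PART (3):** If $\varepsilon_n/r_n\not\to\infty$, pass to a subsequence on which this ratio is bounded. For $\alpha\le1/3$, Lemma 9 proves both assertions.

Let $\alpha>1/3$, so that the radius satisfies $\varepsilon\le cN^{-2/3}$ for some $c>0$. By (3.5) and Lemma 8(i),

$$\liminf\ \min_\omega I_\varepsilon(F^\omega)\ge\tfrac13+\kappa A^2-C_1Ac/b^2.\tag{4.6}$$

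Take $A=2C_1c/(\kappa b^2)$, so that the right side is $\frac13+\kappa A^2/2$. As $b\to\infty$, both $A$ and $A^2b^3$ tend to zero. Fix $b$ so large that the $F^\omega$ eventually belong to $\mathcal D_\alpha$, and $C_2A^2b^3<\kappa/2$. Attainability of $I_\varepsilon$ then contradicts Lemma 8(ii).

For (3), $c$ may be taken arbitrarily small in (4.6), and $A$ is unrestricted because $\alpha<1$. Put $b=A^{-4/3}$. If $\lambda I_\varepsilon$ is attainable, Lemma 8(ii) gives $\lambda(\frac13+\kappa A^2)\le\frac13+C_2$ for every $A$. Hence $\lambda=0$. $\square$

**PROOF OF NECESSITY IN THEOREM 2:** Suppose that $B_n\ge cN^{2/3}$ along a subsequence, with $c>0$. Take $b=1$, and $A$ so small that

$$C_1A<c/3,\qquad C_2A^2<\kappa,\qquad(\tfrac13+\kappa A^2)(2\log3)^2<2.$$

By Lemma 8(i), all $F^\omega$ eventually belong to $\mathcal E(B_n)$, and their information tends to $\frac13+\kappa A^2$. This exceeds the bound in Lemma 8(ii). $\square$

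**REMARK 3:** An oscillation of period $h$ and amplitude $h$ contributes information of order 1, and has Kolmogorov size of order $h^2$. It survives the smoothing of Gupta, Lee and Price (2023) when $h\gg n^{-1/13}$, and it exceeds the width of a confidence band when $h\gg n^{-1/4}$. For the families $\{F^\omega\}$, Theorem 2 shows that this information can be fully used as soon as $h\gg n^{-1/3}$, and Lemma 8 shows that this order is best possible.
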